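\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\Rb}{\overline{\mathbb R}{}^d_+}
\newcommand{\ux}{\underline x}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Checkerboard tail copulas on coarse grids]{Optimal Grid Sizes for Tail Dependence and Bootstrap with Checkerboard Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choudhury, Das and Ghosh proved a functional central limit theorem and a bootstrap theorem for the bivariate checkerboard tail copula when the grid size satisfies $m\gg nk^{-1/2}$. Here $n$ is the sample size and $k$ is the number of extreme observations. Under the same assumptions on the copula, we obtain the same limit and a valid bootstrap when $m\gg nk^{-3/4}$, and in dimension $d$ when $m\gg nk^{-(d+1)/(2d)}$. It is enough to add a vanishing proportion of cut points and to multiply $k$ by a deterministic factor $1+o(1)$ that depends on the argument. A lower bound over all estimators computed from the checkerboard shows that the exponent is optimal in every dimension. For equally spaced bivariate grids we introduce an interpolation based on Farey fractions. With a random aspect ratio, it attains the exponent $3/4$ away from the axes without additional smoothness.
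\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The tail copula $\Lambda$ of a copula $C$ describes how often several variables are extreme together. Its classical estimator $\hL_n$ uses the ranks of roughly $k=k_n$ extreme observations out of $n$, and goes back to Huang \cite{Huang} and to Schmidt and Stadtm\"uller \cite{SS}. B\"ucher and Dette \cite{BD} and Einmahl, Krajina and Segers \cite{EKS} proved that $\sqrt k(\hL_n-\Lambda)$ has a Gaussian limit $\mathbb G$ under a weak differentiability condition. The paper \cite{BD} also justifies the multiplier bootstrap in dimension two. Kiriliouk, Segers and Tafakori \cite{KST} showed that beta smoothing preserves the limit.

A checkerboard estimator first reduces the ranks to a contingency table and then interpolates. For an $m\times m$ table, Choudhury, Das and Ghosh \cite[Theorems 3.4 and 4.2]{CDG} obtained the limit $\mathbb G$ and its bootstrap approximation under the condition
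\begin{equation}\label{eq:old}
nk^{-1/2}=o(m).
\end{equation}
The tail square $[0,k/n]^2$ has about $N=mk/n$ cut points on each side, so \eqref{eq:old} reads $N\gg k^{1/2}$. That square holds at most $k$ observations. Hence almost all of its $N^2$ cells are empty, and it is natural to ask whether a much coarser table would do.

General interpolation bounds do not answer this question. Tsyawo \cite{Tsy} showed that, for a $\sqrt k$-consistent estimator, $N\gg k^{1/4}$ nodes per axis suffice when the target has bounded second derivatives. For Lipschitz targets his condition is again $N\gg k^{1/2}$. No nonzero tail copula has bounded second derivatives, because tail copulas are homogeneous of degree one. We use homogeneity to our advantage. Each node of the table determines $\Lambda$ along a whole ray, and $N$ cut points per axis can produce $N^d$ different rays. The results are as follows.

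\begin{enumerate}[label=(\Alph*)]
\item Theorem \ref{thm:vernier} replaces \eqref{eq:old} by
\[
nk^{-3/4}=o(m)\quad\text{for }d=2,\qquad nk^{-(d+1)/(2d)}=o(m)\quad\text{for general }d,
\]
with no new assumption on the copula. The limit and the function space are unchanged. We add a vanishing proportion of explicit cut points and perturb $k$ by a factor $1+o(1)$. For $d=2$ the number of cells needed in the tail square falls from $\gg k$ to $\gg\sqrt k$.

\item Theorem \ref{thm:farey} treats equally spaced bivariate grids, with no added cut points. On the square table of \cite{CDG}, the exponent $3/4$ is attained if the spectral density is bounded. If the aspect ratio of the cells is random, it is attained away from the axes without this assumption.

\item Theorems \ref{thm:bilinear} and \ref{thm:lower} show that these modifications are needed and that the exponent in (A) is optimal. Under tail dependence, \eqref{eq:old} is necessary for the estimator of \cite{CDG}. Below the threshold in (A), every estimator computed from the table fails to be $\sqrt k$-consistent at some fixed copula satisfying the assumptions.

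\item Theorem \ref{thm:boot} validates the multiplier bootstrap for all these estimators. For the estimator of \cite{CDG} itself, the bootstrap process converges as soon as $n/k=o(m)$. The assumptions in \cite{CDG} of sub-exponential multipliers and of $(\log n)^2=o(k)$ are removed.
\end{enumerate}

Several ingredients are borrowed. We separate a stochastic term from a bias term as in \cite{CDG,KST}. The cut points in (A) follow the classical principle of the vernier scale. Unimodular lattice bases, and averaging over the orientation of a grid, were used by Mirebeau \cite{Mir} to discretize convex functions. The lower bound combines Le Cam's two-point method with the usual mixing device for individual lower bounds (cf.\ \cite[Chapter 3]{GKKW}).

Section \ref{sec:constr} defines the estimators. Section \ref{sec:main} states the limit theorems and lower bounds, and Section \ref{sec:boot} treats the bootstrap. The lemmas are proved in Appendix \ref{app:lem} and the theorems in Appendix \ref{app:thm}.

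\section{Checkerboard Constructions and Tail Dependence}\label{sec:constr}
Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. Write $U_i\sim C$ for their marginal probability transforms and $R_{ij}$ for their marginal ranks. We treat the lower tail. Results for the upper tail follow on replacing $X_i$ by $-X_i$.

\subsection{Empirical Tail Copula}
Let $\Rb=[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$. For $x\in\Rb$, let $\ux$ be its smallest coordinate and $\bar x$ its largest finite coordinate. For $R\ge1$ put $E_R=\{x:\bar x\le R\}$ and $\|f\|_R=\sup_{E_R}|f|$. A \emph{face} is the set of points with a prescribed set of finite coordinates. The space $B_\infty(\Rb)$ consists of the functions bounded on every $E_R$, with uniform convergence on every $E_R$. Weak convergence in it is equivalent to weak convergence in each $\ell^\infty(E_R)$. Probabilities are outer probabilities where necessary.

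The tail copula and its empirical version are
\[
\Lambda(x)=\lim_{t\downarrow0}\frac{C(tx\wedge1)}t,\qquad
\hL_n(x)=\frac1k\sum_{i=1}^n\one\{R_{ij}\le kx_j\text{ for all }j\}.
\]
The function $\Lambda$ is nondecreasing, homogeneous of degree one and $1$-Lipschitz in each finite coordinate. It satisfies $0\le\Lambda(x)\le\ux$.

\subsection{Checkerboard Tail Copula on a General Grid}
A \emph{grid} $\G=(\G_1,\dots,\G_d)$ consists of finite sets of \emph{cuts} $\G_j\subset[0,n/k]$, each containing $0$ and $n/k$. On the copula scale the cuts are $(k/n)\G_j$. The \emph{table} is the restriction of $\hL_n$ to the set of \emph{nodes} $\prod_j\G_j$. It is equivalent to the list of cell counts.

Multilinear interpolation can be written as $T_\G f(x)=\EE f(Y)$. Here the $Y_j$ are independent, and $Y_j$ has mean $x_j$ and is supported on the two cuts adjacent to $x_j$. We set $Y_j=x_j$ if $x_j$ is a cut or exceeds $n/k$. Thus
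\[
T_\G\hL_n(x)=\frac nk\,\widehat C_n^{\G}\Big(\frac{kx}n\wedge1\Big),
\]
where $\widehat C_n^\G$ is the empirical checkerboard copula. The \emph{square grid} of size $m$ has its cuts at the multiples of
\[
h=n/(km).
\]
For this grid we write $T_m$, and $\hL_n^{(m)}=T_m\hL_n$ is the estimator of \cite{CDG}.

We measure the size of a general grid in the tail by
\[
N_R(\G)=\max_j\ \sup_{0<t\le R}\ t^{-1/2}\,\#\big(\G_j\cap(0,t]\big).
\]
Each axis has at most $\sqrt R\,N_R(\G)$ cuts in $(0,R]$. The weight $t^{-1/2}$ also limits how fast cuts accumulate at zero. A square grid with $h\le1$ has $N_R\asymp mk/n$.

\subsection{Vernier Checkerboard}
Fix $L\in\mathbb N$ and $\varepsilon\in(0,1/2]$. For $l=0,\dots,L$ put
\[
M_l=2^{L-l},\quad a_l=2^{-d(l+1)-1},\quad g_{l1}=\varepsilon M_l^{1-d},\quad
g_{lj}=\frac{g_{l1}}{1+M_l^{1-j}}\quad(j\ge2).
\]
The \emph{vernier grid} $\mathcal V$ has the cuts
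\[
\mathcal V_j=\{0,n/k\}\cup\bigcup_{l=0}^L\Big(\exp(g_{lj}\mathbb Z)\cap[a_l,n/k]\Big).
\]
The axes have slightly different logarithmic spacings. As a result, every ray soon passes very close to a node.

Let $\G$ be any grid containing $\mathcal V$. For $\ux>0$, let $s(x)$ be the smallest minimizer over $s\in[0,\varepsilon]$ of $\Delta(e^sx)$, where
\[
\Delta(y)=\sum_{j:\,y_j<\infty}\dist(y_j,\G_j)/y_j .
\]
Put $s(x)=0$ if $\ux=0$. Define $S^Vf(x)=e^{-s(x)}T_\G f(e^{s(x)}x)$ and
\[
\hL_n^V(x)=S^V\hL_n(x)=\frac n{k(x)}\,\widehat C_n^\G\Big(\frac{k(x)x}n\wedge1\Big),
\qquad k(x)=ke^{s(x)}.
\]
This is the usual checkerboard formula with $k$ replaced by $k(x)\in[k,ke^\varepsilon]$. The function $k(x)$ does not depend on the data. It need not be continuous.

\subsection{Farey Checkerboard}
Let $d=2$ and $\rho\in[1,2]$. Place the cuts at the multiples of $h$ on the first axis and of $\rho h$ on the second, and write $Pz=(hz_1,\rho hz_2)$.

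Fix $M\in\mathbb N$. To each reduced fraction $a/q\in[0,1]$ with $q\le M$ attach the vector $p=(q-a,a)$, so that $|p|:=p_1+p_2=q$. The vectors $u,v$ attached to two consecutive fractions satisfy
\begin{equation}\label{eq:farey}
u_1v_2-u_2v_1=1,\qquad |u|+|v|>M;
\end{equation}
see \cite[Chapter III]{HW}. The cones spanned by these pairs cover the quadrant. For $s,t\ge0$ define
\[
S^Ff\big(P(su+tv)\big)=\EE f\big(P(s^*u+t^*v)\big),
\]
where $s^*\in\{\lfloor s\rfloor,\lceil s\rceil\}$ and $t^*\in\{\lfloor t\rfloor,\lceil t\rceil\}$ are independent with means $s$ and $t$. At points with an infinite coordinate put $S^Ff=T_\G f$.

The estimator $\hL_n^F=S^F\hL_n$ interpolates the table bilinearly on thin parallelograms that follow the rays. The definitions agree on the common boundary of two cones, so $\hL_n^F$ is continuous on the quadrant. For $M=\rho=1$ it equals $\hL_n^{(m)}$.

\section{Main Results}\label{sec:main}
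We use two conditions.
\begin{enumerate}[label=(C.\arabic*)]
\item On each face, $\Lambda$ is continuously differentiable on $\{\ux>0\}$.
\item $k\to\infty$, $k=o(n)$, and $\sqrt k\,\|(n/k)C((k/n)\,\cdot\,\wedge1)-\Lambda\|_R\to0$ for every $R$.
\end{enumerate}
For $d=2$, (C.1) is the smoothness condition of \cite{CDG}. Condition (C.2) follows from the second-order condition and the choice of $k$ made there.

Write $\dot\Lambda_j$ for the partial derivatives, with the value zero where $x_j=\infty$ or $\ux=0$. Let $W$ be the centered Gaussian process with covariance $\Lambda(x\wedge x')$. Let $W_j(t)$ be its value at the point whose only finite coordinate is $x_j=t$. The limit process is
\[
\mathbb G(x)=W(x)-\sum_{j:\,x_j<\infty}\dot\Lambda_j(x)W_j(x_j).
\]
The property that we seek for an estimator $\widetilde\Lambda_n$ is
\begin{equation}\label{eq:W}
\begin{gathered}
\sqrt k\,\|\widetilde\Lambda_n-\hL_n\|_R\xrightarrow{\PP}0\quad\text{for every }R,\\
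\sqrt k(\widetilde\Lambda_n-\Lambda)\rightsquigarrow\mathbb G\quad\text{in }B_\infty(\Rb).
\end{gathered}
\end{equation}

\subsection{Results on weak convergence}

\begin{theorem}[Weak convergence on coarse grids]\label{thm:vernier}
Assume (C.1) and (C.2).
\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon\to0$ and $2^{dL}/\sqrt k\to\infty$, then $\hL_n^V$ satisfies \eqref{eq:W} for every sequence of grids containing $\mathcal V$.
\item If $nk^{-(d+1)/(2d)}=o(m)$, then $\varepsilon$ and $L$ can be chosen as in (a), depending only on $(n,k,m,d)$, so that $N_R(\mathcal V)=o(mk/n)$ for every $R$. Hence \eqref{eq:W} holds on a refinement of the square grid of size $m$ which has $1+o(1)$ times as many cuts in each $(0,R]$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:vernier}. Its main step is to show that about $2^{(d-1)L}/\varepsilon$ cuts per axis give a bias of order $2^{-dL}$. Since $\Lambda(x)\le\ux$, less relative accuracy is needed near the boundary. The levels $l\ge1$ use this fact to avoid a logarithmic loss.

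We turn to equally spaced grids. Every bivariate tail copula has a spectral representation (cf.\ \cite[Chapter 6]{dHF})
\begin{equation}\label{eq:spec}
\Lambda(x)=\int_{(0,1)}\min\{wx_1,(1-w)x_2\}\,H(dw),\qquad x\in[0,\infty)^2,
\end{equation}
where the measure $H$ on $(0,1)$ has mass at most $2$.

\begin{theorem}[Weak convergence on equally spaced grids]\label{thm:farey}
Let $d=2$, and assume (C.1) and (C.2).
\begin{enumerate}[label=(\alph*)]
\item If $\rho=1$, $\liminf m\sqrt k/n>0$ and $M=\lceil k^{1/4}\rceil$, then $\hL_n^F$ satisfies \eqref{eq:W}.
\end{enumerate}
Now let $\gamma\in(0,1]$, $nk^{-(1+2\gamma)/(2+2\gamma)}=o(m)$ and $M=\lceil k^{1/(2+2\gamma)}\rceil$.
\begin{enumerate}[label=(\alph*),start=2]
\item If $\rho=1$ and $H(I)=O(|I|^\gamma)$ uniformly over intervals $I$, then $\hL_n^F$ satisfies \eqref{eq:W}.
\item Let $\rho$ be uniform on $[1,2]$ and independent of the data. With no further condition on $H$, both convergences in \eqref{eq:W} hold for $\hL_n^F$ in the supremum norm over $\{x\in[0,R]^2:x_1/R\le x_2\le Rx_1\}$, for every $R$. If $H((0,t)\cup(1-t,1))=O(t^\gamma)$ as $t\downarrow0$, then \eqref{eq:W} holds in full.
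\end{enumerate}
\end{theorem}

For $\gamma=1$ the grid condition is $nk^{-3/4}=o(m)$. Part (b) with $\gamma=1$ covers the Clayton lower tail with parameter at least $1$ and the Gumbel upper tail with parameter at least $2$.

The proof is in Section \ref{pf:farey}. The bias can be large only if $H$ has much mass near a lattice direction with a small denominator. A maximal inequality (Lemma \ref{lem:weak}) shows that this is unlikely under a random aspect ratio, whatever $H$ is.

\subsection{Results on optimality}
The first result explains why the estimator of \cite{CDG} has to be modified.

\begin{theorem}[Exact condition for bilinear interpolation]\label{thm:bilinear}
Let $d=2$ and $\Lambda(1,1)>0$, and assume (C.1) and (C.2). Then $\sqrt k(\hL_n^{(m)}-\Lambda)\rightsquigarrow\mathbb G$ in $B_\infty(\overline{\mathbb R}{}^2_+)$ if and only if \eqref{eq:old} holds.
\end{theorem}

The second result concerns all estimators. They may use the whole table, including the cells outside the tail.

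\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\asymp n^\alpha$ with $0<\alpha<1$. Let the grids $\G$ be deterministic, or random and independent of the data. Suppose that one of the following holds along a subsequence:
\begin{enumerate}[label=(\roman*)]
\item $N_R(\G)=o_{\PP}(k^{(d-1)/(2d)})$ for every $R$;
\item $\sqrt k\,\min(\G_1\setminus\{0\})\to\infty$ in probability.
\end{enumerate}
Let $\widetilde\Lambda_n$ be any estimators that are measurable functions of the grid and the table. Then there is a copula satisfying (C.1) and (C.2) under which $\sqrt k\sup_{[0,2]^d}|\widetilde\Lambda_n-\Lambda|$ is not bounded in probability.
\end{theorem}

The proof, in Section \ref{pf:lower}, hides a perturbation of the copula in a thin cone that avoids the nodes. The margins are unknown, so the nodes sit at random order statistics, and the cone has to avoid their fluctuations as well.

By Theorem \ref{thm:vernier} and case (i), the critical order of $N_R$ is $k^{(d-1)/(2d)}$. We do not decide what happens exactly at this order. For the square table, Theorem \ref{thm:farey}(a) and case (ii) give a complete answer.

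\begin{corollary}[Exact condition for the square table]
Let $d=2$ and $k\asymp n^\alpha$ with $0<\alpha<1$. There is an estimator based on the square table of size $m$ that satisfies \eqref{eq:W} for all copulas obeying (C.1) and (C.2) if and only if $\liminf m\sqrt k/n>0$.
\end{corollary}

Thus the added cuts in Theorem \ref{thm:vernier} cannot be omitted, and Theorem \ref{thm:farey}(b) needs some condition on $H$.

\section{Bootstrap approximation}\label{sec:boot}
We use the direct multiplier bootstrap of \cite{BD}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ positive variables, independent of the data and of $\rho$, with mean $\mu$ and variance $\tau^2\in(0,\infty)$. Let $F_n^\xi$ be the distribution function that gives weight $\xi_i/\sum_r\xi_r$ to $X_i$, and let $F_{nj}^{\xi-}$ be its marginal quantile functions. Put
\[
\hL_n^{\xi}(x)=\frac nk\,F_n^\xi\Big(F_{n1}^{\xi-}\big(\tfrac{kx_1}n\wedge1\big),\dots,F_{nd}^{\xi-}\big(\tfrac{kx_d}n\wedge1\big)\Big),
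\]
with the value zero if $\ux=0$. A bootstrap table consists of the values of $\hL_n^\xi$ at the nodes. It is computed from the reweighted sample.

\begin{theorem}[Bootstrap consistency]\label{thm:boot}
Assume (C.1) and (C.2). Let $S$ be one of the following operators:
\begin{enumerate}[label=(\roman*)]
\item $T_m$, with $n/k=o(m)$;
\item $S^V$, with $\varepsilon\to0$ and $L\to\infty$;
\item $S^F$, with $Mh\to0$.
\end{enumerate}
Then $\alpha_n=(\mu/\tau)\sqrt k\,(S\hL_n^\xi-S\hL_n)$ converges weakly to $\mathbb G$ in $B_\infty(\Rb)$, conditionally on the data and the grid, in probability.
\end{theorem}

The interpolation bias cancels in $\alpha_n$, which is why no rate is imposed on the grid. To use $\alpha_n$ for inference on $\Lambda$, one also needs \eqref{eq:W}. The continuous mapping theorem and P\'olya's theorem then give the following.

\begin{corollary}[Bootstrap inference]
Let $S$ be as in Theorem \ref{thm:boot}, and suppose that $\widetilde\Lambda_n=S\hL_n$ satisfies \eqref{eq:W}. Let $\phi:\ell^\infty(E_R)\to\mathbb R$ be Lipschitz, and suppose that $\phi(\mathbb G)$ has a continuous distribution function. Then
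\[
\sup_t\Big|\PP_\xi\{\phi(\alpha_n)\le t\}-\PP\{\phi(\sqrt k(\widetilde\Lambda_n-\Lambda))\le t\}\Big|\xrightarrow{\PP}0,
\]
where $\PP_\xi$ denotes probability over the multipliers.
\end{corollary}

Evaluation at $(1,\dots,1)$ gives confidence intervals for the tail dependence coefficient. The supremum norm gives confidence bands, and an $L^2$ norm gives Cram\'er--von Mises tests.

\appendix

\section{Proofs of Requisite Lemmas}\label{app:lem}
Write $\mathbb Z_n=\sqrt k(\hL_n-\Lambda)$ and $\mathbb Z_n^\xi=(\mu/\tau)\sqrt k(\hL_n^\xi-\hL_n)$. The letter $K$ denotes constants that do not depend on $n$.

For $d=2$ and $\Lambda(1,1)>0$, the first lemma is contained in \cite[Theorems 2.2 and 3.4]{BD}. For $\mathbb Z_n$ in general dimension see \cite{EKS}. We include the standard argument so that all cases are covered.

\begin{lemma}\label{lem:clt}
Under (C.1) and (C.2), $\mathbb Z_n\rightsquigarrow\mathbb G$ and $\mathbb Z_n^\xi\rightsquigarrow\mathbb G$ in $B_\infty(\Rb)$. The second convergence also holds conditionally on the data, in probability. The paths of $\mathbb G$ are continuous on each face and vanish where $\ux=0$.
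\end{lemma}

\begin{proof}
Take two independent multiplier sequences $\xi^{(1)}$ and $\xi^{(2)}$. Put $\zeta_{i0}=1$ and $\zeta_{ib}=\xi_i^{(b)}/\mu$ for $b=1,2$. Let $\bar\zeta_b$ be the sample means, and define
\[
\Phi^{(b)}(x)=\frac1{k\bar\zeta_b}\sum_{i=1}^n\zeta_{ib}\one\{U_i\le kx/n\}.
\]
The functions $(\zeta,u)\mapsto\sqrt{n/k}\,\zeta\one\{u\le kx/n\}$, $x\in E_R$, form pointwise measurable VC-subgraph classes whose index is bounded in $n$. Their envelope $\sqrt{n/k}\,\zeta\one\{\underline u\le kR/n\}$ has second moment at most $dR\,\EE\zeta^2$. Its Lindeberg term at level $\eta\sqrt n$ is at most $dR\,\EE\zeta^2\one\{\zeta>\eta\sqrt k\}\to0$. Within a face, squared $L^2$ distances are at most $\EE\zeta^2\,|x-x'|_1$. The covariances converge to $\EE(\zeta_{1b}\zeta_{1b'})\Lambda(x\wedge x')$.

These are the hypotheses of the central limit theorem for classes changing with $n$ \cite[Theorem 2.11.22]{vW}. Using also (C.2) and $\sqrt k(\bar\zeta_b-1)\to0$ in probability, we get
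\[
\big(\sqrt k(\Phi^{(b)}-\Lambda)\big)_{b=0,1,2}\rightsquigarrow
\big(W,\ W+\tfrac\tau\mu W',\ W+\tfrac\tau\mu W''\big)
\]
on each $E_R$, where $W,W',W''$ are i.i.d.\ and continuous on each face.

Pass to almost surely convergent versions. Fix $b$, write $\Phi=\Phi^{(b)}$, and call the corresponding limit $V$. Let $y_j=\Phi_j^-(x_j)$ be the marginal inverses, with $y_j=x_j$ for $x_j\in\{0,\infty\}$. By Vervaat's lemma \cite[Appendix A]{dHF}, $\sqrt k(y_j-x_j)\to-V_j(x_j)$ uniformly on $[0,R]$. For $\ux>0$,
\[
\sqrt k\{\Phi(y)-\Lambda(x)\}=\sqrt k(\Phi-\Lambda)(y)
+\sum_{j:\,x_j<\infty}\sqrt k(y_j-x_j)\int_0^1\dot\Lambda_j(x+s(y-x))\,ds .
\]
Euler's identity gives $0\le\dot\Lambda_j(x)\le\ux/x_j$. Hence $\dot\Lambda_j$ is uniformly continuous on $\{x\in E_{R+1}:\eta/2\le x_j<\infty\}$ for each $\eta>0$. The $j$th summand therefore converges to $-\dot\Lambda_jV_j$ uniformly on $\{x_j\ge\eta\}$. On $\{x_j<\eta\}$, both the summand and this limit are bounded in absolute value by $\sup_{[0,\eta]}|V_j|+o(1)$, and $V_j(0)=0$. So the left side converges uniformly to $V-\sum_j\dot\Lambda_jV_j$, which is continuous on each face. Both vanish where $\ux=0$.

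For $b=0$, $\Phi(y)$ is within $d/k$ of $\hL_n(x)$. For $b=1,2$, it is a bootstrap replicate $\hL_n^\xi(x)$. Subtracting, we find that $\mathbb Z_n$ and two replicates of $\mathbb Z_n^\xi$ converge jointly to three independent copies of $\mathbb G$. By \cite[Lemma 3.1]{BK}, such joint convergence implies conditional weak convergence in probability.
\end{proof}

Call a sequence of operators $Sf(x)=\int f\,d\pi_{n,x}$ \emph{local} if, for every $R$, there are deterministic $\eta_n\to0$ with the following property. For $x\in E_R$, the positive measure $\pi_{n,x}$ has mass in $[1-\eta_n,1]$ and is supported within distance $\eta_n$ of $x$, on the face of $x$. The operator $T_m$ is local if $h\to0$. The operator $S^F$ is local if $Mh\to0$, because its cells have diameter at most $4Mh$ for every $\rho$.

\begin{lemma}\label{lem:local}
Assume (C.1) and (C.2), and let $S$ be local. Then, in every norm $\|\cdot\|_R$,
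\[
\sqrt k(S\hL_n-\Lambda)=\mathbb Z_n+\sqrt k(S\Lambda-\Lambda)+o_\PP(1),\qquad
S\mathbb Z_n^\xi=\mathbb Z_n^\xi+o_\PP(1).
\]
\end{lemma}

\begin{proof}
By linearity, $\sqrt k(S\hL_n-\Lambda)=S\mathbb Z_n+\sqrt k(S\Lambda-\Lambda)$. For large $n$,
\[
\|Sf-f\|_R\le\omega_f(\eta_n)+\eta_n\|f\|_R,
\]
where $\omega_f$ is the modulus of continuity of $f$ within the faces of $E_{R+1}$. By Lemma \ref{lem:clt}, the right side tends to zero in probability for $f=\mathbb Z_n$ and for $f=\mathbb Z_n^\xi$.
\end{proof}

\begin{lemma}\label{lem:vernier}
If $3R\le n/k$, then every tail copula satisfies
\[
\|S^V\Lambda-\Lambda\|_R\le2dR\,2^{-dL},
\]
and $N_R(\mathcal V)\le K2^{(d-1)L}/\varepsilon$, with $K$ depending only on $d$. If $\varepsilon\to0$, $L\to\infty$ and $k=o(n)$, then $S^V$ is local.
\end{lemma}

\begin{proof}
\emph{Step 1: every ray passes close to a node.} Fix $l$ and write $M=M_l$, $g_j=g_{lj}$. We claim that for each $t\in\mathbb R^d$ there is $s\in[0,\varepsilon]$ with
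\begin{equation}\label{eq:digits}
\dist(t_j+s,\,g_j\mathbb Z)\le\tfrac12\varepsilon M^{-d}\qquad\text{for all }j.
\end{equation}
Choose $s_0\in[0,g_1)$ with $t_1+s_0\in g_1\mathbb Z$. Let
\[
s=s_0+g_1\sum_{i=0}^{d-2}r_iM^i,\qquad r_i\in\{0,\dots,M-1\}.
\]
Then $s<g_1M^{d-1}=\varepsilon$ and $t_1+s\in g_1\mathbb Z$. For $j\ge2$ we have $g_1/g_j=1+M^{1-j}$, and therefore
\[
\frac{t_j+s}{g_j}\equiv\frac{t_j+s_0}{g_j}+\sum_{i<j-2}r_iM^{i+1-j}+\frac{r_{j-2}}M\pmod1 .
\]
Choose $r_0,r_1,\dots$ in turn so that this is within $1/(2M)$ of an integer for $j=2,3,\dots$. Since $g_j\le\varepsilon M^{1-d}$, this proves \eqref{eq:digits}.

\emph{Step 2: the bias.} Let $y,y'$ lie on one face, with $\underline y>0$. Let $\eta$ be the maximum of $|y_j'/y_j-1|$ over the finite coordinates. Monotonicity and homogeneity give $|\Lambda(y')-\Lambda(y)|\le\eta\Lambda(y)$. The variables defining $T_\G$ at $y$ satisfy $\EE|Y_j-y_j|\le2\dist(y_j,\G_j)$. Hence $|T_\G\Lambda(y)-\Lambda(y)|\le2\Lambda(y)\Delta(y)$. By homogeneity,
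\begin{equation}\label{eq:rel}
|S^V\Lambda(x)-\Lambda(x)|\le2\ux\min_{0\le s\le\varepsilon}\Delta(e^sx)\qquad(\ux>0).
\end{equation}
The bias is zero if $\ux=0$. Also $\Delta\le d$, because $0$ is a cut. This settles the case $\ux<2^{-d(L+1)}$.

For any other $x\in E_R$ there is $l\in\{0,\dots,L\}$ with $2^{-d(l+1)}\le\ux\le R2^{-dl}$. Apply \eqref{eq:digits} with $t_j=\log x_j$ for the finite coordinates and arbitrary $t_j$ otherwise. We obtain $s$ and $c_j\in\exp(g_{lj}\mathbb Z)$ with
\[
|\log c_j-\log(e^sx_j)|\le\tfrac12\varepsilon M_l^{-d}\le\tfrac14 .
\]
Thus $a_l\le c_j\le3R$, so $c_j$ is a cut. Consequently $\Delta(e^sx)\le d\varepsilon M_l^{-d}\le d2^{-d(L-l)}$, and \eqref{eq:rel} gives the stated bound.

\emph{Step 3: the number of cuts.} Put $N=2^{(d-1)L}/\varepsilon$. As $d-1\ge d/2$, we have $1\le1/g_{lj}\le2N2^{-(d-1)l}\le KN\sqrt{a_l}$. For $0<t\le R$ it follows that
\[
\#(\mathcal V_j\cap(0,t])\le KN\sqrt t\sum_{l:\,a_l\le t}\sqrt{a_l/t}\,\{1+\log(t/a_l)\}.
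\]
The last sum is bounded by a constant, because the $a_l$ decrease geometrically.

\emph{Step 4: locality.} The cuts of level $L$ alone ensure that every gap of $\G_j$ meeting $[0,2R]$ has length $O(R\varepsilon+2^{-dL})$. Together with $0\le s(x)\le\varepsilon$, this shows that $S^V$ is local.
\end{proof}

The next two lemmas concern $d=2$. For a lattice vector $p$ put $w_\rho(p)=\rho p_2/(p_1+\rho p_2)$. To consecutive vectors $u,v$ attach the open \emph{arc} $I=(w_\rho(u),w_\rho(v))$ and the number $q(I)=\min(|u|,|v|)$. By \eqref{eq:farey}, $w_1(v)-w_1(u)=1/(|u||v|)\le2/(Mq(I))$. The map that sends $w_1(p)$ to $w_\rho(p)$ is $2$-Lipschitz, so
\begin{equation}\label{eq:len}
|I|\le\frac4{Mq(I)} .
\end{equation}
An arc is \emph{interior} if neither endpoint is $0$ or $1$.

\begin{lemma}\label{lem:fbias}
On the cone $\{P(su+tv):s,t\ge0\}$ with arc $I$,
\[
0\le\Lambda-S^F\Lambda\le\frac h2\,\frac{H(I)}{q(I)} .
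\]
At points with an infinite coordinate, $S^F\Lambda=\Lambda$.
\end{lemma}

\begin{proof}
The last assertion holds because $\Lambda$ is linear on those faces. Put $\ell_w(z)=wz_1-\rho(1-w)z_2$. By \eqref{eq:spec},
\[
\Lambda(Pz)=h\int\{wz_1-\ell_w(z)_+\}\,H(dw).
\]
If $w\notin I$, then $\ell_w$ does not change sign on the cone spanned by $u$ and $v$. The integrand is then linear there and is reproduced exactly.

If $w\in I$, then $a=\ell_w(u)>0$ and $b=-\ell_w(v)>0$. By \eqref{eq:farey}, $|v|u-|u|v=(1,-1)$. Hence $a|v|+b|u|=\ell_w(1,-1)\le2$, and so $a+b\le2/q(I)$. The variable $\zeta=a(s^*-s)-b(t^*-t)$ is centered, and $\EE|\zeta|\le(a+b)/2$. With $c=as-bt$,
\[
0\le\EE(c+\zeta)_+-c_+\le\EE\zeta_+\le\frac{a+b}4\le\frac1{2q(I)} .
\]
Integration over $w\in I$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\rho$ be uniform on $[1,2]$. For every measure $H$ on $(0,1)$ of mass at most $2$, every $M$ and every $t>0$,
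\[
\PP\Big(\frac{H(I)}{q(I)}>\frac tM\text{ for some interior arc }I\Big)\le\frac{1536}t .
\]
\end{lemma}

\begin{proof}
Let $Q\in\{1,2,4,\dots\}$. Consider the integer vectors $p$ with $p_1,p_2\ge1$ and $|p|<2Q$. The density of $w_\rho(p)$ at $w$ is at most $2/\{w(1-w)\}$. It vanishes unless $p_2\le2Qw$ and $p_1\le4Q(1-w)$, which leaves at most $8Q^2w(1-w)$ vectors. The sum of these densities is therefore at most $16Q^2$.

Let $\mathcal D_Q$ be the partition of $[0,\infty)$ into half-open intervals of length $4/(QM)$. Note that $\mathcal D_{2Q}$ refines $\mathcal D_Q$. Call $D\in\mathcal D_Q$ \emph{heavy} if $H(D)>tQ/(2M)$. This notion does not depend on $\rho$.

Suppose that an interior arc has $Q\le q(I)<2Q$ and $H(I)>tq(I)/M$. By \eqref{eq:len} it meets at most two members of $\mathcal D_Q$, so it meets a heavy one, $D$. One endpoint of $I$ is of the form $w_\rho(p)$ with $p$ as above, and it lies within $4/(QM)$ of $D$. For a given $D$, such a $p$ exists with probability at most $16Q^2\cdot12/(QM)=192\,Q/M$.

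Let $D_Q(w)$ be the member of $\mathcal D_Q$ containing $w$, and put $A_Q(w)=Q/\{MH(D_Q(w))\}$. The probability in the lemma is at most
\[
192\sum_Q\ \sum_{D\in\mathcal D_Q\text{ heavy}}\frac QM
=192\int\sum_QA_Q(w)\one\{A_Q(w)<2/t\}\,H(dw).
\]
The partitions are nested, so $A_{2Q}(w)\ge2A_Q(w)$. The sum under the integral is thus at most $4/t$, and the lemma follows.
\end{proof}

The last two lemmas serve the lower bound. For $\theta=(\theta_2,\dots,\theta_d)\in[1,2]^{d-1}$, $r\in(0,1/4]$ and $\delta\in(0,1]$, define the truncated cones
\[
\Gamma(\kappa)=\{u:\ 0<u_1\le2\delta\kappa,\ \ |\delta u_j/u_1-\theta_j|\le r\text{ for }j\ge2\},\qquad\kappa>0 .
\]

\begin{lemma}\label{lem:pair}
There is $c_0>0$, depending only on $d$, with the following property. For all such $\theta,r,\delta$ and all $\kappa\le1/8$, there are copulas $C_0,C_1$ that agree outside $\Gamma(\kappa)$. Their tail copulas satisfy (C.1) and $(\Lambda_1-\Lambda_0)(\delta,\theta)=c_0r\delta$. Moreover, for $i=0,1$,
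\begin{equation}\label{eq:second}
|C_i(u\wedge1)-\Lambda_i(u)|\le2r\delta\,\bar u\,\one\{\bar u\ge\kappa/2\}
\qquad\text{if }u\in\Rb,\ \bar u\le\frac1{8d}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_2,\dots,Y_d$ be independent, with $Y_j$ uniform on $[\theta_j-r,\theta_j+r]\subset[3/4,9/4]$. Give $t$ the measure $\frac14\,dt$ on $(0,\delta/4]$. Let $\nu$ be the image of the product measure under $(t,Y)\mapsto(t,tY_2/\delta,\dots,tY_d/\delta)$. Then $\nu$ has density $\frac14\{\delta/(2ru_1)\}^{d-1}$ on $\Gamma(1/8)\subset[0,9/16]^d$. Its mass is $\delta/16$, and its margins $\nu_j$ have densities at most $1/3$.

We complete $\nu$ to a copula. Let $G_j$ be the distribution function of the normalized measure $\mathrm{Leb}-\nu_j$ on $[0,1]$. Let $Z$ be uniform on $[0,1]$. Let $\nu'$ be $1-\delta/16$ times the law of $(G_j^-((Z+j/d)\bmod1))_{j\le d}$. Then $\nu+\nu'$ has uniform margins, and we take $C_0$ to be its distribution function.

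Since $G_j(1/(8d))<1/d$, the measure $\nu'$ gives no mass to points with two coordinates at most $1/(8d)$. Hence, if $\bar u\le1/(8d)$ and $u$ has at least two finite coordinates,
\[
C_0(u\wedge1)=\tfrac14\,\EE\min(u_1,\delta u_2/Y_2,\dots,\delta u_d/Y_d)=\Lambda_0(u).
\]
With only one finite coordinate, $C_0(u\wedge1)=\Lambda_0(u)$ is trivial. For $\underline u>0$ the minimum is almost surely attained at a single index. Dominated convergence therefore gives (C.1) for $\Lambda_0$.

Fix a smooth $\psi:\mathbb R^{d-1}\to[0,1]$, supported in $[-1,1]^{d-1}$, with $\psi(0)=1$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
\[
b(u)=c_0\,r\,u_1\,\psi\Big(\Big(\frac{\delta u_j/u_1-\theta_j}r\Big)_{j\ge2}\Big),\qquad
C_1(u)=C_0(u)+\chi\Big(\frac{u_1}{\delta\kappa}\Big)b(u),
\]
with $b=0$ at points having a zero or infinite coordinate. The added term vanishes outside $\Gamma(\kappa)\subset\Gamma(1/8)$. In particular it vanishes on the boundary of the unit cube.

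Differentiate the added term once in each of $u_2,\dots,u_d$. The result is $c_0\delta^{d-1}(ru_1)^{2-d}$ times the product of $\chi$ and a derivative of $\psi$. On the support, $\delta u_j/u_1\le9/4$ and $1/(\delta\kappa)\le2/u_1$. After one more derivative in $u_1$, the absolute value is therefore at most $Kc_0\{\delta/(ru_1)\}^{d-1}$, where $K$ depends only on $d$. For a small enough $c_0\le1$, this is below the density of $\nu$. Since $0\le b(u)\le u_1$, the added term is the integral of its mixed derivative over $[0,u]$. Thus $C_1$ is a copula.

Its tail copula is $\Lambda_1=\Lambda_0+b$, which satisfies (C.1), and $b(\delta,\theta)=c_0r\delta$. For $\bar u\le1/(8d)$, the difference $\Lambda_1(u)-C_1(u\wedge1)$ equals $\{1-\chi(u_1/(\delta\kappa))\}b(u)$. Where this is nonzero, $\delta\kappa\le u_1\le\frac43\delta u_2$. This gives \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:hide}
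Work along the subsequence in Theorem \ref{thm:lower}, and fix $a,R\ge1$. In case (i) put $r=a/\sqrt k$ and $\delta=1$. In case (ii) put $r=1/4$ and $\delta=4a/\sqrt k$. There are deterministic $\theta=\theta_n$ and $\epsilon_n\to0$ with the following property. Under any two copulas that agree outside $\Gamma(Rk/n)$, the laws of the pair (grid, table) are within $\epsilon_n$ in total variation.
\end{lemma}

\begin{proof}
Let $Q_j(c)$ be $n/k$ times the order statistic of rank $\lfloor kc\rfloor$ among $U_{1j},\dots,U_{nj}$, with the value zero at rank zero. We construct closed sets $A_j\subset[0,n/k]$ that contain $0$ and $n/k$ and depend only on the grid. They will be such that the event
\begin{equation}\label{eq:good}
\Gamma(R)\cap\prod_jA_j=\emptyset\quad\text{and}\quad Q_j(c)\in A_j\ \text{ for all }j\text{ and all }c\in\G_j
\end{equation}
has probability tending to one. Only the law of the grid and the marginal laws of the $Q_j$ are used, so this convergence is uniform over all copulas.

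\emph{Step 1: case (ii).} Take any $\theta$. Let $A_1=\{0\}\cup[3\delta R,n/k]$ and $A_j=[0,n/k]$ for $j\ge2$. With probability tending to one, all positive cuts in $\G_1$ exceed $6\delta R$. Also $\PP\{Q_1(6\delta R)\ge3\delta R\}\to1$, because $k\delta\to\infty$. So \eqref{eq:good} has probability tending to one.

\emph{Step 2: case (i).} Fix $\beta$ with $1/2<\beta<d/(2d-2)$. In particular $\beta<1$. We first show that
\begin{equation}\label{eq:quant}
\sup_{0<c\le8R}c^{\beta-1}|Q_j(c)-c|=O_\PP(k^{-1/2}).
\end{equation}
For $c<1/k$ the expression is at most $k^{-\beta}$. For the other $c$, represent the order statistics as $\Sigma_i/\Sigma_{n+1}$, where the $\Sigma_i$ are partial sums of standard exponential variables. With $i=\lfloor kc\rfloor$,
\[
c^{\beta-1}|\Sigma_i/k-c|\le k^{-\beta}i^{\beta-1}(|\Sigma_i-i|+1).
\]
The H\'ajek--R\'enyi inequality gives $\max_{i\le8Rk}i^{\beta-1}|\Sigma_i-i|=O_\PP(k^{\beta-1/2})$. Since $n/\Sigma_{n+1}=1+O_\PP(n^{-1/2})$, \eqref{eq:quant} follows.

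Choose deterministic $N\ge1$ with $N=o(k^{(d-1)/(2d)})$ and $\PP\{N_{8R}(\G)\le N\}\to1$. Then choose $\eta=\eta_n$ with $\sqrt k\,\eta\to\infty$ and $N^d\eta^{d-1}\to0$. It suffices to consider grids with $N_{8R}(\G)\le N$. Every cut $c\in(0,8R]$ then satisfies $c\ge N^{-2}$, so
\[
\eta c^{-\beta}\le\eta N^{d/(d-1)}\to0 .
\]
Put $J(c)=[c(1-\eta c^{-\beta}),\,c(1+\eta c^{-\beta})]$ and
\[
A_j=\{0\}\cup[7R,n/k]\cup\bigcup_{c\in\G_j\cap(0,8R]}J(c).
\]
By \eqref{eq:quant} and the monotonicity of $Q_j$, the second part of \eqref{eq:good} has probability tending to one.

We have $\Gamma(R)\subset(0,9R/2]^d$. So the first part can fail only if $\Gamma(R)$ meets a box $\prod_jJ(c_j)$. For large $n$ this forces $c_1/2\le c_j\le3c_1$ and $|\theta_j-c_j/c_1|\le K\eta c_1^{-\beta}$; here we use $r\le\eta$. At most $K(N2^{-i/2})^d$ such nodes have $c_1\in(2^{-i-1},2^{-i}]$. The set of $\theta$ for which the first part fails therefore has Lebesgue measure at most
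\[
KN^d\eta^{d-1}\sum_{i\ge-\log_2(16R)}2^{-i\{d/2-\beta(d-1)\}}\longrightarrow0 .
\]
By Fubini's theorem, some deterministic $\theta_n$ makes the probability of this failure tend to zero.

\emph{Step 3: comparison of the tables.} Fix a grid for which the first part of \eqref{eq:good} holds. Let $\phi_j(t)=\min\{v\in A_j:v\ge t\}$, and coarsen the observations to $U_i^*=(\phi_j(nU_{ij}/k))_j$. For $v\in A_j$ we have $\phi_j(t)\le v$ if and only if $t\le v$. The law of $U_i^*$ is therefore determined by the values of the copula on $(k/n)\prod_jA_j$. This set misses $(k/n)\Gamma(R)=\Gamma(Rk/n)$, so the law is the same under both copulas.

At a node $c$, the table records the number of $i$ with $nU_{ij}/k\le Q_j(c_j)$ for all $j$. Form the same count from the $U_i^*$ and their order statistics, which are the $\phi_j(Q_j(c_j))$. On the event \eqref{eq:good} the two counts coincide at every node. Averaging over the grid, we see that the total variation distance is at most the sum of the probabilities, under the two copulas, that \eqref{eq:good} fails.
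\end{proof}

\section{Proofs of Main Theorems}\label{app:thm}
By Lemmas \ref{lem:clt} and \ref{lem:local}, an estimator $S\hL_n$ with $S$ local satisfies \eqref{eq:W} as soon as $\sqrt k\|S\Lambda-\Lambda\|_R\to0$ in probability for every $R$.

\subsection{Proof of Theorem \ref{thm:vernier}}\label{pf:vernier}
By Lemma \ref{lem:vernier}, $S^V$ is local and
\[
\sqrt k\,\|S^V\Lambda-\Lambda\|_R\le2dR\sqrt k\,2^{-dL}\to0 .
\]
This proves (a). For (b), put $v=mk^{(d+1)/(2d)}/n$, so that $v\to\infty$. Take $\varepsilon=\min(v^{-1/3},1/2)$, and let $L$ be the least positive integer with $2^{(d-1)L}\ge v^{1/3}k^{(d-1)/(2d)}$. The conditions of (a) hold, and Lemma \ref{lem:vernier} gives, for large $n$,
\[
N_R(\mathcal V)\le Kv^{2/3}k^{(d-1)/(2d)}=Kv^{-1/3}\,mk/n .
\]
The required refinement is the union of $\mathcal V$ and the square grid. \qed

\subsection{Proof of Theorem \ref{thm:farey}}\label{pf:farey}
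In all three parts $M\to\infty$ and $Mh\to0$, so $S^F$ is local.

(a) Here $\sqrt k\,h=O(1)$. An atom of $H$ would give the concave function \eqref{eq:spec} a kink along an interior ray, contrary to (C.1). Thus $H$ has no atoms, and \eqref{eq:len} gives $\max_IH(I)\to0$. By Lemma \ref{lem:fbias}, the bias is $o(h)=o(k^{-1/2})$.

(b) By \eqref{eq:len} and Lemma \ref{lem:fbias}, the bias is $O(hM^{-\gamma})$. The grid condition gives
\begin{equation}\label{eq:rate}
\sqrt k\,hM^{-\gamma}\le hk^{1/(2+2\gamma)}\to0 .
\end{equation}

(c) By Lemmas \ref{lem:fbias} and \ref{lem:weak}, the supremum of the bias over all cones with interior arcs is $O_\PP(h/M)$. This is $o_\PP(k^{-1/2})$ by \eqref{eq:rate}. For large $n$, these cones cover $\{x_1/R\le x_2\le Rx_1\}$ for every $\rho$. The first assertion now follows from Lemmas \ref{lem:clt} and \ref{lem:local}. The two remaining arcs lie in $(0,4/M)\cup(1-4/M,1)$. Under the additional condition, the bias on their cones is $O(hM^{-\gamma})$, and \eqref{eq:rate} applies again. \qed

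\subsection{Proof of Theorem \ref{thm:bilinear}}
Condition \eqref{eq:old} says that $\sqrt k\,h\to0$. Its sufficiency is the result of \cite{CDG}, and also follows from $\|T_m\Lambda-\Lambda\|_R\le2h$.

Conversely, suppose that $Z=\sqrt k(\hL_n^{(m)}-\Lambda)\rightsquigarrow\mathbb G$. Put $t=\min(h,k^{-1/4})$. On $[0,h]^2$ the estimator is a multiple of $x_1x_2$. Therefore
\[
\tfrac14Z(t,t)-Z(t/2,t/2)=\tfrac14\sqrt k\,t\,\Lambda(1,1).
\]
The left side tends to zero in probability, because $t\to0$ and $\mathbb G$ is continuous with $\mathbb G(0,0)=0$. Hence $\sqrt k\,t\to0$, which forces $\sqrt k\,h\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
For $l=1,2,\dots$ apply Lemma \ref{lem:hide} with $a=l2^l$ and $R=2^l$. Choose $n_1<n_2<\cdots$ in the subsequence, and write $k_l$ for the value of $k$ at $n_l$. Take $n_l$ so large that $r\le1/4$, $\delta\le1$, $\kappa_l:=2^lk_l/n_l\le1/8$ and $\epsilon_{n_l}\le1/l$. Let $C_{l,0},C_{l,1}$ be the copulas of Lemma \ref{lem:pair} for these parameters, and let $x_l=(\delta,\theta)\in[0,2]^d$. In both cases $r\delta=l2^l/\sqrt{k_l}$.

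For $\omega\in\{0,1\}^{\mathbb N}$ define the copula
\[
C_\omega=\sum_{l\ge1}2^{-l}C_{l,\omega_l}.
\]
Its tail copula is $\Lambda_\omega=\sum_l2^{-l}\Lambda_{l,\omega_l}$. Partial derivatives of tail copulas lie in $[0,1]$. The differentiated series therefore converges uniformly, and (C.1) holds.

We check (C.2). Put $\sigma=\alpha/(2-2\alpha)$, so that $k^{-1/2}\asymp(k/n)^\sigma$. In particular $k_l^{-1/2}\le K(2^{-l}\kappa_l)^\sigma$. By \eqref{eq:second}, for $\bar u\le1/(8d)$,
\[
|C_\omega(u\wedge1)-\Lambda_\omega(u)|\le2\bar u\sum_{l:\,\kappa_l\le2\bar u}\frac l{\sqrt{k_l}}
\le K\bar u^{1+\sigma}\sum_{l:\,\kappa_l\le2\bar u}l2^{-l\sigma}.
\]
The last sum tends to zero as $\bar u\to0$, because the series converges and each $\kappa_l$ is positive. Taking $u=kx/n$ gives (C.2).

Let $p_l(\omega)$ be the probability, under $C_\omega$, that
\[
\sqrt{k_l}\,|\widetilde\Lambda_{n_l}(x_l)-\Lambda_\omega(x_l)|\ge c_0l/2 .
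\]
Let $\omega'$ differ from $\omega$ only in coordinate $l$. Then $|\Lambda_\omega(x_l)-\Lambda_{\omega'}(x_l)|=c_0l/\sqrt{k_l}$. The two copulas agree outside the $l$th cone $\Gamma(\kappa_l)$. By Lemma \ref{lem:hide}, the two laws of $\widetilde\Lambda_{n_l}(x_l)$ are within $1/l$ in total variation. Hence
\[
p_l(\omega)+p_l(\omega')\ge1-1/l .
\]
Average over independent fair bits $\omega_1,\omega_2,\dots$. The reverse Fatou lemma gives $\int\limsup_lp_l(\omega)\,d\omega\ge1/2$. So some $\omega$ has $\limsup_lp_l(\omega)\ge1/2$, and $C_\omega$ is the required copula. \qed

\subsection{Proof of Theorem \ref{thm:boot}}
Each of the three operators is local, and $\alpha_n=S\mathbb Z_n^\xi$. Let $f$ be $1$-Lipschitz on $\ell^\infty(E_R)$ and bounded by one. Then
\[
|\EE_\xi f(\alpha_n)-\EE f(\mathbb G)|\le
\EE_\xi\big(2\wedge\|S\mathbb Z_n^\xi-\mathbb Z_n^\xi\|_R\big)+|\EE_\xi f(\mathbb Z_n^\xi)-\EE f(\mathbb G)| .
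\]
The first term does not depend on $f$, and its expectation tends to zero by Lemma \ref{lem:local}. The supremum of the second term over $f$ tends to zero in probability by Lemma \ref{lem:clt}. The same two lemmas give unconditional weak convergence of $\alpha_n$, and hence asymptotic measurability. As $R$ is arbitrary, the theorem follows. \qed

\end{document}
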